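# The Gap Limiter: Manipulation-Resistant Recommendation When Predictions Decide Which Items Get Labelled

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender's predictions affect which items a user labels, so an attacker who moves the predictions also chooses the evidence on which she is judged. We give an influence limiter that corrects this bias without knowing it. We assume quadratic loss, labels in $[0,1]$, and a known number $T$ of items. Each label arrives at once or never, with a probability that is a fixed, unknown function of the displayed prediction alone. This function is bounded below by an unknown $\gamma>0$, and need not be monotone or continuous.

Counting unlabelled items too, $n$ sybils do expected myopic damage at most a chosen $c\le n$. Each rater loses $O(\gamma^{-1}\log(nT/c))$ information in expectation. The system pays one further expected overhead of $O(\gamma^{-1}\log T\log(nT/c))$ for randomizing its display. It is essential that the display be a single number. If the user reacts to a predicted distribution over $r\ge3$ labels, an adaptive adversary forces every algorithm to have regret $\Omega(T^{(r-2)/(2r-1)})$ against the best rater.

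**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Recommender systems, manipulation-resistance, selection bias, expert advice

## 1. INTRODUCTION

People try what is recommended to them and skip much of the rest. A recommender therefore hears about some of its mistakes far more often than others. This matters most when the feedback is used to decide whom to trust.

The Influence Limiter of Resnick and Sami [14] lets a rater move a target's predictions only as far as her record justifies. It bounds the damage from $n$ sybils while discarding $O(\log n)$ information per honest rater. These guarantees cover the items that the target labels. Resnick and Sami observed that the recommendations affect which items those are, and asked for a scoring scheme that corrects the bias.

The bias opens a simple attack. Suppose the default prediction is $1/2$. The target always labels an item displayed above $1/2$, and labels a quarter of the others. A fully trusted attacker takes items that he would like, and moves their predictions alternately to $1$ and to $0$. Her gains of $1/4$ are always recorded, while her losses of $3/4$ are recorded a quarter of the time. Her reputation drifts upward as the target loses $1/2$ on every pair of items.

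If the probability $g(x)$ of a label at display $x$ were known, we could weight each observed score by $1/g(x)$. The natural substitute is to round displays to $K$ values and estimate $g$ at each. Rounding costs about $T/K^2$, and the usual analysis charges at least a constant for each estimate. The resulting bound is about $T^{1/3}$.

We describe an algorithm, the Gap Limiter, that avoids polynomial losses. Under quadratic loss, with $g$ any fixed function of the displayed number and $\gamma=\inf g>0$, it has three properties in expectation.

First, $n$ sybils do myopic damage at most $c$, measured over all items (Theorem 6). The attacker may know $g$ and every label.

Second, each rater loses $O(\gamma^{-1}\log(nT/c))$ information (Theorem 7). A loss of order $\gamma^{-1}\log n$ per rater can be necessary even when $g$ is known (Proposition 9).

Finally, the overhead from randomizing the display is polylogarithmic and is paid once, rather than per rater. As a result, the regret against the best of $N$ raters who rate every item is $O(\gamma^{-1}\log T\log(NT))$ (Corollary 8).

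The algorithm gives a labelled item a provisional weight from an estimate of $1/g$. Where the error could matter, it then corrects that weight to the *gap*: the number of further displays of the same value until another label arrives. With this correction, a grid cell of width $\delta$ needs only about $1/\delta$ calibration labels. Collecting them costs about $\delta$, and the widths of the cells sum to one.

That last step uses the fact that predictions lie on a line, and the restriction is real. If the target reacts to a distribution over three labels, no algorithm has regret below order $T^{1/5}$ against an adaptive adversary. For five labels the bound is $T^{1/3}$ (Theorem 10).

Section 2 gives the model and Section 3 the algorithm. Section 4 bounds the damage, and Section 5 gives upper and lower bounds on the information loss. Section 6 discusses limitations.

### 1.1 Related Work

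We use the sequential model and the impact accounting of [14]. Resnick and Sami later showed that a logarithmic information loss is necessary when all labels are seen [15]. Abernethy *et al.* [1] study budget-limited traders in exponential family markets. DSybil [20] and Christiano's thesis [5] give manipulation-resistance in other feedback models. To our knowledge, no polylogarithmic guarantee was known in the model studied here, even for monotone $g$.

Inverse propensity weighting is the standard correction for selection in recommender data [19]. It makes scoring rules truthful when the decision probabilities are known [4]. It also underlies label-efficient prediction [3], in which the learner chooses those probabilities. Esposito *et al.* [6] allow unknown observation probabilities with finitely many actions, and obtain regret polynomial in $T$.

Robins and Ritov [16] showed that a mean cannot be estimated uniformly well when selection depends on a continuous covariate in an unknown, unrestricted way. We avoid that obstacle because the system controls the covariate and can cheaply make its values repeat. Our main lower bound adapts the correlated random-sign perturbations of Robins *et al.* [17] to a learner with this control.

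Several ingredients are borrowed:

- Estimating a reciprocal probability by a waiting time is the geometric resampling of Neu and Bartók [12]. Kocák *et al.* [11] use it for an unknown observation probability. We cannot resample at will, because an adversary decides when a value recurs.
- Unbiased rounding of forecasts is used in calibration [9], and adaptive refinement in metric bandits [10].
- Our accounts are a form of exponential weights [2]. Their deposits are a fractional version of reserving a copy of the learner for each outstanding item [8].

Recent bounds for curved losses with delayed feedback [13, 18] grow with the number of outstanding items or with the total delay. Both can be polynomial in $T$ here, so we need a separate analysis.

## 2. THE RECOMMENDING PROCESS

There is one target, a known number $T\ge2$ of items, and a *selection function* $g:[0,1]\to(0,1]$. Write $\gamma=\inf g>0$ and $w(x)=1/g(x)$. The system knows neither $g$ nor $\gamma$. Item $t$ proceeds as follows.

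1. The environment fixes a hidden label $y_t\in[0,1]$ and a default prediction $\tilde q_0$.
2. Raters arrive in any order, each at most once. Rater $j$ induces a proposal $q_j\in[0,1]$, directly or through an underlying recommender. The system replaces the current prediction $\tilde q_{j-1}$ by a limited prediction $\tilde q_j$. Call the last one $\bar q_t$.
3. The system displays a number $x_t\in[0,1]$.
4. A fresh coin $\ell_t$ equals $1$ with probability $g(x_t)$. The system sees $\ell_t$, and sees $y_t$ if $\ell_t=1$.

Labels may be binary or lie on a numeric rating scale. We assume no statistical model for them. Labels, proposals and rating orders may all be chosen by an adversary who knows $g$, the algorithm, and everything that happened on earlier items. The adversary cannot foresee coins.

### 2.1 Measuring Damage and Information Loss

The loss is $L(y,q)=(y-q)^2$. Define the *impact* and *information loss* of rater $j$, and the system's *overhead*, by

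$$\Delta_j=\sum_t\big[L(y_t,\tilde q_{j-1})-L(y_t,\tilde q_j)\big],\qquad D_j=\sum_t\big[L(y_t,\tilde q_j)-L(y_t,q_j)\big],$$

$$V=\sum_t\big[L(y_t,x_t)-L(y_t,\bar q_t)\big].$$

The sums include items that are never labelled. A rater who skips an item is treated as proposing the current prediction.

The target's total loss equals the loss of the default predictions, minus $\sum_j\Delta_j$, plus $V$. Following [14], the *myopic damage* of a set of raters is the negative of their total impact.

## 3. THE GAP LIMITER ALGORITHM

The algorithm takes a damage allowance $\varepsilon\in(0,1]$ per rater. To hold $n$ sybils to damage $c$, set $\varepsilon=c/n$. Let

$$\Lambda=\ln(16T^2/\varepsilon),\qquad Q(\delta)=\lceil48\Lambda/\delta\rceil .$$

The algorithm keeps one shared grid and one account for each rater.

**The grid.** The grid divides $[0,1]$ into dyadic intervals, called *cells*. A cell $C$ has three *marks*: its endpoints and its midpoint. For each endpoint $x$ it stores an estimate $\hat w(C,x)$ of $w(x)$.

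The run starts with a warm-up in which ratings have no influence. The system displays $0$ until $Q(1)$ labels have arrived, and then does the same at $1$. The first cell is $[0,1]$. Its estimates are the two numbers of displays, each divided by $Q(1)$.

After the warm-up, the system finds a cell $C_t$ containing $\bar q_t$ and flips a fair coin $b_t$. If $b_t=1$, it rounds $\bar q_t$ to an endpoint of $C_t$. If $b_t=0$, it rounds $\bar q_t$ to one of the two neighbouring marks. In both cases the rounding is random with mean $\bar q_t$. Only items with $b_t=1$ are scored.

A cell $C$ is split in half once each of its marks has collected $Q(|C|/2)$ labels on displays made from $C$. The halves take as their estimate at a mark the number of those displays needed to reach the quota, divided by the quota.

**The accounts.** Let $\Gamma$ be the least power of two that is at least twice every estimate made so far. A *phase* is a maximal run of items with the same $\Gamma$. At the start of each phase, every account is reset to a *balance* $F=2000\Gamma$ and *log-odds* $z=-\lambda$, where $\lambda=\ln(4000\Gamma^2/\varepsilon)$. The rater's influence is $\beta=e^z/(1+e^z)$.

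For a given rater on item $t$, define

$$d_t=q_j-\tilde q_{j-1},\qquad X_t=L(y_t,\tilde q_{j-1})-L(y_t,q_j),\qquad S_t=X_t+\tfrac14(1-2\beta_t)d_t^2 .$$

Here $X_t$ is the score used in [14], and $S_t$ adds a margin for estimation error. Her move is *small* if $0<|d_t|<3\sqrt{|C_t|}$.

The margin covers estimation error on moves that are not small. For a small move, the estimated weight is provisional. Until the gap closes, part of the balance is set aside as a *deposit*, frozen at the log-odds used on that item. Figure 1 gives the details.

```
For each item t after the warm-up:
 1. For each rater j in order:  q~_j = (1 − β) q~_{j−1} + β q_j.
 2. Find C_t, flip b_t, display x_t, and observe ℓ_t.
 3. For each account (F, z):
    a. H = F z.
    b. If the account has a deposit (m_s, z_s, S_s, ŵ_s) at the point x_t:
         H = H + 2 (1 − ℓ_t ŵ_s) S_s.
         If ℓ_t = 1, return the deposit:  H = H + m_s z_s,  F = F + m_s.
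    c. If b_t = ℓ_t = 1:
         ŵ_t = ŵ(C_t, x_t),  H = H + 2 ŵ_t S_t.
         If the move was small:
           m_t = 25 Γ |C_t|,  H = H − m_t z,  F = F − m_t,
           and place the deposit (m_t, z, S_t, ŵ_t) at x_t.
    d. z = H / F.
 4. Split C_t if its quotas are met. If Γ changes, reset all
    accounts and erase their deposits.
```

**Figure 1: The Gap Limiter.**

Suppose a deposit is returned on the $G$th later display of its point. Its item has then received total weight $2\hat w+2(G-\hat w)=2G$, and the estimate has cancelled.

## 4. STRATEGIC PROPERTIES

We first record why gaps are the right weights. Let $G_t$ be the number of later displays of $x_t$, up to and including the next labelled one. For this definition only, imagine that displays of $x_t$ continue past item $T$.

**LEMMA 1.** *(Honest Reporting) For every $g$, the score $2b_t\ell_tG_tX_t$ has the same expectation as $X_t$, given the rater's information. She therefore maximizes its expectation by proposing her conditional mean of $y_t$.*

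PROOF. Given everything through item $t$, the gap $G_t$ is geometric with mean $w(x_t)$. Given the label and the proposals, $E[2b_t\ell_tw(x_t)]=E[2b_t]=1$. The conditional mean minimizes expected quadratic loss. □

**Remark:** This score can be published for an item once its gap has closed. An adversary can keep some gaps open until the end of the run, and the rest of the analysis allows for that.

Put $\xi_C=\sqrt{|C|}/4\le1/4$, and write $\xi_t$ for $\xi_{C_t}$. A small move then has $|d_t|<12\xi_t$, and its deposit is $m_t=400\Gamma\xi_t^2$. Call an estimate *accurate* if $|\hat w(C,x)g(x)-1|\le\xi_C$.

**LEMMA 2.** *(Grid Properties)*

*(a) With probability at least $1-\varepsilon/(2T)$, every estimate is accurate.*

*(b) Between items, the deposits in an account total at most $100\Gamma$.*

PROOF. (a) Draw in advance a separate sequence of label coins for each dyadic interval and each of its marks, and for the two warm-up points. Each potential estimate $\hat w(C,x)$ is then the average of $Q=Q(|C|)$ independent geometric variables with mean $w(x)$.

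By [7, Theorems 2.1 and 3.1], such an average lies beyond $\theta$ times its mean, in either tail, with probability at most $e^{-Q(\theta-1-\ln\theta)}$. For $\theta=1\pm\xi_C$ we have $\theta-1-\ln\theta\ge\xi_C^2/3$. So an estimate is inaccurate with probability at most $2e^{-\Lambda}$.

A cell can be created only if $Q(|C|)\le T$, which requires $|C|\ge1/T$. There are fewer than $2T$ such intervals, with two estimates each. The total failure probability is at most $8Te^{-\Lambda}=\varepsilon/(2T)$.

(b) An account has at most one deposit at each point, because the label that creates a deposit returns the previous one. Consider a standing deposit made on item $s$ at an endpoint $x$ of $C_s$. Let $J$ be the current cell inside $C_s$ with endpoint $x$.

Splitting the half of $C_s$ that contains $x$ would have required a later label at $x$, which would have returned the deposit. Hence $|C_s|\le2|J|$. Each current cell serves as $J$ for at most two deposits, so $\sum_s|C_s|\le4$. □

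Define $\phi(z)=\ln(1+e^z)$, so that $\phi'=\beta$ and $\phi''=v:=\beta(1-\beta)$. The *potential* of an account is

$$\Psi=F\phi(z)+\sum_sm_s\phi(z_s),$$

where the sum is over its standing deposits.

On item $t$, let $s$ denote the item whose deposit is at $x_t$. If there is none, omit all terms involving $s$. The account is credited with

$$Y=\omega S_t+\omega'S_s,\qquad\text{where }\ \omega=2b_t\ell_t\hat w_t,\quad\omega'=2(1-\ell_t\hat w_s).$$

Since $|X_t|\le|d_t|(2-|d_t|)$, we have $|S_t|\le2|d_t|$. Since $1\le\hat w\le\Gamma/2$, we have $|\omega|,|\omega'|\le\Gamma$. Thus $|Y|\le4\Gamma$.

The next lemma shows that returning a deposit lowers the potential by an amount that grows with the change in influence since the deposit was made. We measure that change by

$$h^2=\big(\sqrt{\beta_t}-\sqrt{\beta_s}\big)^2+\big(\sqrt{1-\beta_t}-\sqrt{1-\beta_s}\big)^2 .$$

**LEMMA 3.** *(Deposit Inequality) On item $t$, the potential increases by at most*

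$$\beta_tY+\frac{v_tY^2}{1600\Gamma}-\ell_tm_sh^2 .$$

PROOF. Let $M=1600\Gamma$, and let $m'$ be the new deposit, or $0$ if none is made. The new balance is the sum of three weights, and the new log-odds is the corresponding weighted average of

- $z+Y/M$, with weight $M$;
- $(z+z_s)/2$, with weight $2\ell_tm_s$;
- $z$, with weight $F-M-\ell_tm_s-m'$.

The last weight is nonnegative, since $F\ge1900\Gamma$ by Lemma 2(b) and each deposit is at most $25\Gamma$. By convexity of $\phi$, the increase in $\Psi$ is at most

$$M\big[\phi(z+Y/M)-\phi(z)\big]-\ell_tm_s\Big[\phi(z)+\phi(z_s)-2\phi\big(\tfrac{z+z_s}2\big)\Big].$$

We have $\phi''(z+a)\le e^{|a|}\phi''(z)$. For $|a|\le1$, this gives

$$\phi(z+a)-\phi(z)\le\beta_ta+v_t(e^{|a|}-1-|a|)\le\beta_ta+v_ta^2,$$

which bounds the first bracket. The second bracket equals

$$-2\ln\Big(\sqrt{\beta_t\beta_s}+\sqrt{(1-\beta_t)(1-\beta_s)}\Big)=-2\ln(1-h^2/2)\ge h^2.\qquad\square$$

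For the next two lemmas, fix a rater and a phase that starts with all estimates accurate. Condition on the history before the phase, and cut the phase short if an inaccurate estimate is made. Its end is a bounded stopping time. Every scored item in it satisfies $w(x_t)\le\frac43\hat w_t\le\Gamma$.

Let $I_t$ be the rater's impact on item $t$. Her information loss on that item is $X_t-I_t$, and expanding the square gives $I_t=\beta_tX_t+v_td_t^2$. Define

$$A_t=I_t-\tfrac14\beta_td_t^2,\qquad B_t=I_t-X_t-\tfrac14(1-\beta_t)d_t^2 .$$

Direct calculation gives

$$S_t=A_t-B_t,\qquad\beta_tS_t=A_t-\tfrac12v_td_t^2 .\tag{1}$$

Because $L(y,\cdot)$ is $2$-Lipschitz,

$$|A_t|\le3\beta_t|d_t|,\qquad|B_t|\le3(1-\beta_t)|d_t| .\tag{2}$$

Let $W_t$ be the total weight that item $t$ receives during the phase. It is the sum of its own $\omega$ and all later $\omega'$ attached to its deposit.

**LEMMA 4.** *(Weighted Performance)* $\ E[\Psi_{\rm end}]-\Psi_{\rm start}\le E\sum_tW_tA_t$.

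PROOF. Apply Lemma 3, identity (1), and $Y^2\le2\omega^2S_t^2+2\omega'^2S_s^2$. The increase in $\Psi$ on item $t$ is at most $\omega A_t+\omega'A_s+U_t+U'_t$, where

$$U_t=-\tfrac12\omega v_td_t^2+\frac{v_t\omega^2S_t^2}{800\Gamma},$$

$$U'_t=-\tfrac12\omega'v_sd_s^2+\omega'(\beta_t-\beta_s)S_s+\frac{v_t\omega'^2S_s^2}{800\Gamma}-\ell_tm_sh^2 .$$

The terms $\omega A_t+\omega'A_s$ sum to $\sum_tW_tA_t$. It remains to show that $E\sum_t(U_t+U'_t)\le0$.

*The current item.* Given the past, the label and the proposals, $E\omega\ge3/4$. Also $0\le\omega\le\Gamma$ and $S_t^2\le4d_t^2$. Therefore

$$EU_t\le-\tfrac34\big(\tfrac12-\tfrac1{200}\big)v_td_t^2\le-\tfrac14v_td_t^2 .\tag{3}$$

*The deposited item.* We use the inequalities

$$|\beta_t-\beta_s|\le3h\sqrt{v_s}+h^2,\qquad v_t\le4v_s+2h^2 .$$

To check them, assume by symmetry that $\beta_s\le1/2$, so that $\beta_s\le2v_s$. Then $|\beta_t-\beta_s|\le h(2\sqrt{\beta_s}+h)$ and $v_t\le\beta_t\le2\beta_s+2h^2$.

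Now condition on everything before the coin $\ell_t$. Write $g=g(x_t)$, $\xi=\xi_s$ and $d=|d_s|<12\xi$. Accuracy gives

$$|E\omega'|\le2\xi,\qquad E\omega'^2=4(1-2\hat w_sg+\hat w_s^2g)\le4\hat w_s^2g\le3\Gamma .$$

The expectations of the four terms of $U'_t$ are at most, in order:

1. $\xi v_sd^2\le\frac14v_sd^2$;
2. $4\xi d\,(3h\sqrt{v_s}+h^2)\le\frac18v_sd^2+288\xi^2h^2+48\xi^2h^2$;
3. $\frac1{64}d^2(4v_s+2h^2)\le\frac1{16}v_sd^2+5\xi^2h^2$;
4. $-gm_sh^2\le-400\xi^2h^2$, since $g\ge1/\Gamma$.

The multiples of $h^2$ have a nonpositive sum, so $EU'_t\le\frac12v_sd_s^2$. Charge this amount to item $s$.

*Summing the charges.* Once placed, the deposit of item $s$ is charged at most $w(x_s)$ times in expectation. It is placed only if $b_s\ell_s=1$, and $E[b_s\ell_sw(x_s)]=1/2$. The expected total charge to item $s$ is therefore at most $\frac14v_sd_s^2$, which (3) cancels. □

**LEMMA 5.** *(One Phase) Over the phase,*

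$$E\sum_tI_t\ge-\frac{\varepsilon}{2\Gamma},\qquad E\sum_t(X_t-I_t)\le2000\Gamma(\lambda+1).$$

PROOF. We remove the weights from Lemma 4.

Suppose the move on item $t$ is not small. Then the conditional mean of $W_t$ is within $\xi_t$ of $1$, and $3\xi_t|d_t|\le d_t^2/4$. By (2), the conditional means of $W_tA_t$ and $W_tB_t$ are at most $I_t$ and $I_t-X_t$, respectively.

Suppose the move is small. Define $W_t^*$ like $W_t$, with $w(x_t)$ in place of $\hat w_t$. Its first term has conditional mean $1$. Each later term $2(1-\ell\,w(x_t))$ has mean $0$ given everything before its coin $\ell$. Hence the conditional means of $W_t^*A_t$ and $W_t^*B_t$ are $A_t\le I_t$ and $B_t\le I_t-X_t$.

Moreover, $W_t=W_t^*$ unless the item's deposit is still standing at the end of the phase. In that case $|W_t-W_t^*|=2|\hat w_t-w(x_t)|\le2\xi_t\Gamma$. By (2) and $|d_t|<12\xi_t$,

$$|W_t-W_t^*||A_t|\le72\Gamma\xi_t^2\beta_t\le m_t\phi(z_t),$$

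where we used $\beta\le\phi(z)$. In the same way, $|W_t-W_t^*||B_t|\le m_t\phi(-z_t)$.

Let $\Psi^-=F\phi(-z)+\sum_sm_s\phi(-z_s)$. We have shown that

$$E\sum_tW_tA_t\le E\sum_tI_t+E\Psi_{\rm end},\tag{4}$$

$$E\sum_tW_tB_t\le E\sum_t(I_t-X_t)+E\Psi^-_{\rm end}.\tag{5}$$

Lemma 4 and (4) give

$$E\sum_tI_t\ge-\Psi_{\rm start}\ge-2000\Gamma e^{-\lambda}=-\frac{\varepsilon}{2\Gamma}.$$

For the second claim, note that $\Psi-\Psi^-=Fz+\sum_sm_sz_s$. This quantity changes by exactly $Y$ on each item, and so by $\sum_tW_tS_t$ over the phase. Lemma 4 and (1) therefore give

$$E\Psi^-_{\rm end}-\Psi^-_{\rm start}\le E\sum_tW_tB_t .$$

With (5), this yields $E\sum_t(X_t-I_t)\le\Psi^-_{\rm start}=2000\Gamma\phi(\lambda)\le2000\Gamma(\lambda+1)$. □

**THEOREM 6.** *(Limited Damage) In the model of Section 2, the Gap Limiter gives every rater $E\Delta_j\ge-\varepsilon$, for every selection function and every adversary. With $\varepsilon=c/n$, any fixed set of $n$ sybils does expected myopic damage at most $c$.*

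PROOF. Sum Lemma 5 over $\Gamma=2,4,8,\dots$. The expected impact up to the first inaccurate estimate is at least $-\varepsilon/2$. The impact after that point is at least $-T$, and by Lemma 2(a) it contributes at least $-\varepsilon/2$ in expectation. □

## 5. BOUNDING THE INFORMATION LOSS

### 5.1 Upper Bounds

**THEOREM 7.** *(Information Loss) In the model of Section 2, for every selection function and every adversary, the Gap Limiter satisfies*

$$ED_j=O\Big(\frac{\log(T/\varepsilon)}{\gamma}\Big)\ \text{ for every rater }j,\qquad EV=O\Big(\frac{\log T\,\log(T/\varepsilon)}{\gamma}\Big).$$

*The implied constants are universal.*

PROOF. Both quantities are at most $T$, so we may assume $1/\gamma\le T$. The warm-up lasts at most $2Q(1)/\gamma=O(\Lambda/\gamma)$ items in expectation. Each of those items adds at most $1$ to $D_j$ and to $V$.

While the estimates are accurate, $\Gamma\le4\max\hat w\le5/\gamma$. Summing Lemma 5 over the phases gives $O(\gamma^{-1}\log(2/(\varepsilon\gamma)))=O(\Lambda/\gamma)$. Inaccurate estimates add at most $\varepsilon/2$. This proves the first bound.

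Now consider an item after the warm-up. Suppose its cell has width $\delta$, and $\bar q_t$ is at distance $\rho_t\delta$ from the nearer endpoint. The label is fixed before the rounding, and the rounding is unbiased. So the expected overhead on the item is the variance of $x_t$, which is at most $\rho_t\delta^2$.

Each of the three marks is displayed with probability at least $\rho_t/2$. Until the cell is split, some mark is short of its quota. The item therefore supplies a label towards an unfilled quota with probability at least $\gamma\rho_t/2$. A cell receives at most $3Q(\delta/2)$ such labels. Its expected overhead over its lifetime is thus at most

$$\frac{6\delta^2Q(\delta/2)}{\gamma}\le\frac{582\,\Lambda\delta}{\gamma}.$$

There are $1/\delta$ dyadic intervals of width $\delta$, so each width contributes at most $582\Lambda/\gamma$. There are $O(\log T)$ widths above $T^{-1/2}$. Items in narrower cells contribute at most $1$ in total. □

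Since $\Delta_j=\sum_tX_t-D_j$, a rater's expected impact is the full value of her proposals, less $O(\gamma^{-1}\log(T/\varepsilon))$. This is the counterpart of the information bound in [14]. After the warm-up, the bound on her loss does not depend on $T$.

The theorems also have a consequence that does not depend on how impact is attributed.

**COROLLARY 8.** *Suppose $N$ raters propose on every item, are processed in a fixed order, and $\varepsilon=1/N$. Then for every rater $j$,*

$$E\sum_t\big[L(y_t,x_t)-L(y_t,q_j)\big]=O\big(\gamma^{-1}\log T\log(NT)\big).$$

PROOF. The sum equals $V+D_j-\sum_{k>j}\Delta_k$. Apply Theorems 6 and 7. □

We call the left-hand side the *regret* against rater $j$.

### 5.2 Lower Bounds

We begin with the loss per rater. The argument is the familiar one in which sybils cover all guesses, as in [15], slowed down by the label rate.

**PROPOSITION 9.** *Let $g\equiv\gamma$ be known, let $k$ be a power of two, and let $T=k\lceil1/(2\gamma)\rceil\log_2k$. Suppose a system with $n=k^2$ raters always guarantees $E\Delta_j\ge-\varepsilon$, $ED_j\le D$ and $EV\le V_0$. Then*

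$$kD+n\varepsilon+V_0\ge\frac{k\log_2k}{16\gamma}.$$

PROOF. Divide the items into $k$ segments, each with $\log_2k$ blocks of $\lceil1/(2\gamma)\rceil$ items. All items in a block share a label, which is an independent fair bit. Defaults are $1/2$. Each segment has its own $k$ raters, one for each pattern of bits.

On any item, no label from its block has yet arrived with probability at least $1/2$. The system's expected loss is therefore at least $T/8$. Fix bits for which this holds. One rater in each segment has zero loss. Applying the identity in the proof of Corollary 8 to each segment bounds the system's expected loss by $kD+n\varepsilon+V_0$. □

For example, take $\varepsilon=1/n$ and $1/\gamma\le n$. Any system whose overhead is polylogarithmic in $n$, times $1/\gamma$, must lose $\Omega(\gamma^{-1}\log n)$ per rater. This matches Theorem 7.

Resnick and Sami note that a recommender could predict a whole distribution over rating levels. Suppose, then, that labels are the unit vectors $e_1,\dots,e_r$, predictions are probability vectors, and $L(y,q)=\|y-q\|^2$. Let $g$ be a function of the displayed vector.

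If $g$ is known, nothing much changes. Let $R_j=L(y,x)-L(y,q_j)$. Weight rater $j$ by $\exp(\frac\gamma8\sum\ell R_j/g(x))$, summing over past items, and display the weighted mean. The weighted average of $R_j+R_j^2/8$ is nonpositive, so the total weight is a supermartingale. The regret is at most $8\gamma^{-1}\ln N$.

If $g$ is unknown, the cost becomes polynomial.

**THEOREM 10.** *(Distributional Displays) For each $r\ge3$ there is a constant $c_r>0$ with the following property. For every algorithm and every $T$, there are a selection function with values in $[1/4,3/4]$ and an adaptive adversary with at most $\sqrt T+1$ raters for which the regret against some rater is at least*

$$c_r\,T^{(r-2)/(2r-1)} .$$

PROOF. Constants may depend on $r$. Suppose the algorithm always has regret at most $R$. We average over a random selection function, which preserves this bound.

*Construction.* Let $m,K\ge1$ be integers with $mK\le T$. Choose probability vectors $u_1,\dots,u_K$ with all coordinates at least $1/(2r)$ and pairwise distances at least $2\delta$, where $\delta=\Omega(K^{-1/(r-1)})$. Let $\mathcal B_k$ be the open ball of radius $\delta$ about $u_k$.

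Draw independent fair signs $\sigma_k$, and put $\xi=(96m)^{-1/2}$. Set $g=\frac12+\xi\sigma_k$ on $\mathcal B_k$, and $g=\frac12$ elsewhere.

There are $m$ periods of $K$ items. On any remaining items, labels have law $u_1$ and all raters propose $u_1$. Defaults are always $u_1$. The *record* consists of everything the system has seen, including its own coins.

In *world $0$*, the $k$th item of every period has a label with law $u_k$. Let $\nu_k$ be the current posterior mean of $\sigma_k$ in this world. It is a function of the record, and we use the same function in the other worlds. Put $e=e_1-e_2$ and $\alpha=1/(12r)$. Just before the $k$th item of a period, set

$$a_k=\frac{\alpha\xi(1-\nu_k^2)}{\frac12+\xi\nu_k},\qquad\text{so that}\quad\alpha\xi(1-\nu_k^2)\le a_k\le4\alpha\xi\le\alpha .$$

Rater $0$ always proposes $u_k$. Rater $i\in\{1,\dots,m\}$ proposes $u_k+a_ke$ in period $i$, and $u_k$ in the other periods. These rules are the same in every world.

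*World $i$* differs from world $0$ only in period $i$. There the $k$th label has law

$$u_k+\big(a_k+\alpha(\nu_k-\sigma_k)\big)e .$$

All coordinates of this vector are at least $1/(4r)$.

*The worlds are hard to distinguish.* In each world, the likelihood of the record factors over the signs, so they are independent given the record. In world $i$, no label depends on $\sigma_k$ before the $k$th item of period $i$. At that moment $\nu_k$ is therefore its posterior mean in both worlds.

Suppose the system displays this item inside $\mathcal B_k$. The choice of $a_k$ gives

$$E\Big[\big(\tfrac12+\xi\sigma_k\big)\big(a_k+\alpha(\nu_k-\sigma_k)\big)\ \Big|\ \text{record}\Big]=0 .$$

So the observation, whether a label or its absence, has exactly the same law in worlds $0$ and $i$.

Suppose instead that the display is outside $\mathcal B_k$. In both worlds a label arrives with probability within $\xi$ of $1/2$. By independence of the signs, an arriving label has law $u_k$ in world $0$ and $u_k+a_ke$ in world $i$. The outcome probabilities are bounded away from zero and differ by $O(\xi)$. Their relative entropy is thus $O(\xi^2)$.

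Let $Z_i$ be the sum of $\|x_t-u_k\|^2$ over period $i$. At most $Z_i/\delta^2$ items in that period are displayed outside their balls. The regret against rater $0$ in world $0$ is at least $\sum_iE_0Z_i$, so we can fix $i$ with $E_0Z_i\le R/m$. By the chain rule, the laws of the record through period $i$ satisfy

$$\mathrm{KL}(P_0\|P_i)\le\frac{C\xi^2R}{m\delta^2}\tag{6}$$

for a constant $C$.

*Most signs remain uncertain.* In world $0$, each $\nu_k$ is a martingale started at $0$ that moves only on displays in $\mathcal B_k$. Such a move has conditional variance

$$\frac{\mathrm{Cov}(\sigma_k,\ell)^2}{\mathrm{Var}(\ell)}\le\frac{\xi^2}{3/16}\le6\xi^2 .$$

Evaluate each $\nu_k$ just before the $k$th item of period $i$. There are at most $mK$ displays, so $E_0\sum_k\nu_k^2\le6\xi^2mK=K/16$. With probability at least $3/4$, therefore, $\sum_k\nu_k^2\le K/4$. In that case

$$\sum_ka_k^2\ge\alpha^2\xi^2\sum_k(1-2\nu_k^2)\ge2\kappa,\qquad\text{where }\kappa=\alpha^2\xi^2K/4 .$$

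*Regret in world $i$.* Given the record, rater $i$ proposes the true mean of the label on every item. The regret against her is the expected total squared distance between the displays and her proposals. In period $i$,

$$\|x_t-u_k-a_ke\|^2\ge a_k^2-\|x_t-u_k\|^2 .$$

Let $\mathcal E$ be the event that $\sum_ka_k^2\ge2\kappa$ and $Z_i\le\kappa$. Then $R\ge\kappa P_i(\mathcal E)$.

Suppose that $R<\kappa/4$ and that the right side of (6) is at most $1/8$. Markov's inequality gives $P_0(Z_i>\kappa)\le1/4$, so $P_0(\mathcal E)\ge1/2$. Pinsker's inequality gives $P_i(\mathcal E)\ge1/4$. Then $R\ge\kappa/4$, a contradiction. Hence

$$R=\Omega\big(\min\{K/m,\ m^2K^{-2/(r-1)}\}\big).$$

Take $m=\lfloor T^{(r+1)/(4r-2)}\rfloor$ and $K=\lfloor T^{3(r-1)/(4r-2)}\rfloor$. Then $m\le\sqrt T$, and both terms have order $T^{(r-2)/(2r-1)}$. □

**Remark:** On a five-star scale, a system that predicts and displays the mean rating has polylogarithmic regret, by Corollary 8. A system that predicts and displays the whole histogram can be forced to have regret of order $T^{1/3}$.

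## 6. CONCLUSION AND FUTURE WORK

When the chance of a label depends only on a displayed number and is bounded away from zero, influence limiting needs no model of that dependence. Myopic damage stays below a chosen constant, each rater loses a logarithmic amount of information, and the system pays one polylogarithmic overhead. For displayed distributions over three or more labels, polynomial regret is unavoidable.

The dependence on the display alone cannot simply be dropped. Suppose labels equal $1$ with probability $2/3$, and the target reports every $0$ but only half of the $1$s. The system sees the same data as in the mirror-image world. If two raters propose $1/3$ and $2/3$, its regret is at least $T/36$ in one of the two worlds.

Our guarantees hold in expectation, and the constants are far from tuned. As in [14], damage is myopic: it does not count the effect of one rater on other raters' proposals. An attacker may also vary the overhead, within the bound of Theorem 7. Lemma 1 concerns the published score of a single item, and we do not claim that honesty maximizes long-run influence.

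We do not know whether the extra factor $\log T$ in the overhead is necessary. We also leave open the exact rate for $r\ge3$, and the case of selection functions that drift over time.
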